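\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\Pex}{P_{\mathrm{ex}}}
\newcommand{\Pap}{P_{\mathrm{ap}}}

\title{\bf A Law of Robustness for Bottlenecks\\ and the Cost of Exact Robust Memorization}
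\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can memorize $N$ separated points in $\R^d$ with about $\sqrt N$
parameters. Robust memorization asks for the correct label on a whole ball around each
point, of radius $\rho$ times half the distance between the classes. For large $N$ the
known lower bounds stop at $\sqrt{Nd}$, and the known sublinear constructions err on a
small part of each ball unless $\rho\lesssim1/(N\sqrt d)$. We prove that exact robust
memorization requires $\tOm(\kappa\sqrt N)$ parameters, where $\kappa=1+\rho^2d$ and
$N\ge d^2$, for all depths and all real weights. For $N\ge d^3$ and $\rho\le1/\log N$,
passing from arbitrarily small error to no error multiplies the cost by a factor between
$\kappa^{1/2}$ and $\kappa^{3/2}$, up to logarithms. Exactness is thus free precisely up to
the scale $\rho=d^{-1/2}$. The lower bound comes from a law of robustness that charges only
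the part of a model preceding a narrow layer. On standard Gaussian data, a continuous
encoder into $\R^w$ of complexity $Q$ permits robust radius $O(\sqrt{w+Q/N})$, whatever
the decoder, and this order is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deep ReLU networks memorize $N$ separated points with $\tO(d+\sqrt N)$ parameters
\citep{VYS22}, and the square root cannot be improved \citep{GJ95}. Much less is known about
\emph{robust} memorization. Here points with different labels are at distance at least $2$,
and the network must return the label of $x_i$ throughout the ball $B(x_i,\rho)$, where
$0<\rho<1$. \citet{KMY25} prove that the number of parameters must be at least of order
\begin{equation}\label{eq:KMY}
 \big(1+\rho^2\min\{N,d\}\big)\,d\;+\;\min\big\{(1-\rho^2)^{-1/2},\sqrt d\,\big\}\sqrt N .
\end{equation}
Apart from an additive $d$, their upper bounds are $\tO(\sqrt N)$ for
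$\rho\le1/(5N\sqrt d)$, then $\tO(Nd^{1/4}\rho^{1/2})$ for $\rho\le1/(5\sqrt d)$, and
$\tO(Nd^2\rho^4)$ beyond. The middle construction is not exact: it may err on an
arbitrarily small fraction of each ball.

These bounds leave two questions open. The first is whether an arbitrarily small error can
be removed without increasing the size of the network. The second is whether $\sqrt{Nd}$
parameters suffice for large $N$. As \citet[Section~3]{KMY25} explain, their shattering
argument cannot give more than this. We answer both questions in the negative, and we locate
the radius at which the answer to the first one changes.

Our starting point is the law of robustness of \citet{BS23}.
\citet{Peter26} extends that law to exponential tails. The observation there is that the fluctuation attached
to a candidate function need not be sub-Gaussian. A moment-generating function (MGF) that is
controlled only on a bounded range gives a two-branch tail, whose linear branch still pays
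for a union bound over the candidates. A similar tail arises here for a different fluctuation: the squared
distance from a data point to a \emph{fiber} of a hidden layer. By Gromov's waist theorem, a
layer of width $w$ has a fiber for which this quantity is dominated by a $\chi^2_w$ variable.
Its MGF is therefore controlled on a bounded range, with no Lipschitz assumption on the
network.

The output is constant on such a fiber, so the fiber must miss every ball of one class. Only
the layers \emph{before} the narrow one can arrange this. We cut the network at its first
layer of width below a constant multiple of $\rho^2d$. Every earlier neuron has at least that
many incoming weights, so there are few such neurons, and this limits the number of fibers
they can produce. The long narrow part of the network, which makes ordinary memorization
cheap, drops out of the count.

\subsection{Main Results}\label{sec:main}

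Throughout, put
\begin{equation}\label{eq:kappa}
 \kappa\;\coloneqq\;1+\rho^2d .
\end{equation}
Let $\Pex$ be the worst-case number of parameters needed for exact robust memorization, and
$\Pap$ the number needed for arbitrarily small error (Definition~\ref{def:mem}). The results
are as follows.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.4em]
\item \textbf{The bottleneck law (Theorem~\ref{thm:gauss}, Propositions~\ref{prop:sharp}
and~\ref{prop:lc}).} Suppose a continuous map into $\R^w$, chosen among $e^Q$ candidates,
keeps the $r$-neighborhoods of two classes of $n$ standard Gaussian points apart. Then, with
high probability, $r^2\lesssim w+Q/n$. Both terms are attained up to constants. A weaker
bound holds for all isotropic log-concave covariates.

\item \textbf{The lower bound (Theorem~\ref{thm:lower}, Corollary~\ref{cor:lower}).}
For $N\ge d^2$ and every $\rho\in(0,1)$,
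\[
 \Pex\;=\;\tOm\big(\kappa\sqrt N\big).
\]
No logarithm is lost when $32\log N\le d\le\sqrt N/\log N$ and $\rho^2d\ge256$. For fixed
$\rho$ the bound is $d\sqrt N$, in place of $d^2+\sqrt N$ in \eqref{eq:KMY}.

\item \textbf{The price of exactness (Theorem~\ref{thm:upper},
Corollary~\ref{cor:price}).} For $N\ge d^3$ and $\rho\le1/\log N$,
\[
 \Pex=\tO\big(\kappa^{3/2}\sqrt N\big)
 \qquad\text{and}\qquad
 \tOm\big(\kappa^{1/2}\big)\;\le\;\frac{\Pex}{\Pap}\;\le\;\tO\big(\kappa^{3/2}\big).
\]
The exact construction remains sublinear in $N$ for every fixed $\rho<1$.
\end{enumerate}

Table~\ref{tab:results} sets these bounds beside the earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
 & \multicolumn{2}{l}{earlier bounds} & \multicolumn{2}{l}{this paper}\\
range of $\rho$ & lower & upper & lower & upper\\
\midrule
$1/(N\sqrt d)\lesssim\rho\lesssim1/\sqrt d$ & $\sqrt N$ & $N$ & $\sqrt N$ & $\sqrt N$\\
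$1/\sqrt d\lesssim\rho\le1/\log N$ & $\rho^2d^2+\sqrt N$ & $\rho^4d^2N$
 & $\rho^2d\sqrt N$ & $\rho^3d^{3/2}\sqrt N$\\
$\rho\in(0,1)$ fixed & $d^2+\sqrt N$ & $d^2N$ & $d\sqrt N$ & $d^2N^{1/(2-\rho)}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\Pex$ for $\log^2N\le d\le N^{1/3}$, without logarithmic factors. The
earlier bounds are those proved or collected by \citet{KMY25}.}
\label{tab:results}
\end{table}

\paragraph{Scope.} Like \citet{KMY25}, we consider layered networks and count all entries of
the weight matrices, including zeros. The lower bound uses this convention. In the range of
(C) we determine the exponent of $N$ and the threshold in $\rho$. We do not determine the
exponent of $\kappa$ in $\Pex$, which lies between $1$ and $3/2$.

\subsection{Related Work}\label{sec:related}

For memorization without robustness see \citet{VYS22} and, for the trade-off between width
and depth, \citet{YY26}. \citet{LJZHW22} proved the lower bound $\Omega(\sqrt{Nd})$ for radii
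close to the largest possible one. \citet{YGZ24}, \citet{EYS25} and \citet{KMY25} obtained
lower bounds on the width by analyzing the first, affine, layer. The bottleneck law applies
to a layer at any depth. For general continuous maps a complexity term cannot be avoided,
since a sufficiently complicated map into $\R$ separates any two disjoint compact sets.

The combination of concentration with a count of candidates is due to \citet{BS23}. The capped
MGF and the resulting capacity condition follow \citet[Section~4]{Peter26}. The waist theorem
is due to \citet{Gromov03}, and we use the treatment of \citet{Klartag17}. Real weights are
handled by counting sign patterns, as in \citet{GJ95}, together with the long ghost sample of
\citet{KPW92}.

The constructions combine known tools. Bit extraction goes back to \citet{BMM98}, and the
preliminary projection is used by \citet{EYS25} and \citet{KMY25}. The hash functions are
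those of \citet{DIIM04}. Testing groups of points with them is the idea behind
distance-sensitive Bloom filters \citep{KM06} and the search method of \citet{ECS21}. Voting
among copies repairs the errors of a continuous quantizer in \citet{LSYZ21} and
\citet{Siegel23}, and makes a randomized data structure correct on all queries in
\citet{CN20}.

\section{Preliminaries}\label{sec:prelim}

We fix the model of computation and record the results that we use as cited.

\subsection{Basic Notation}

We write $\norm\cdot$ for the Euclidean norm and the operator norm, $B(x,r)$ for the closed
ball, and $\gamma_d$ for the standard Gaussian measure on $\R^d$. A \emph{fiber} of a map $g$
is a set $g^{-1}(z)$, and $\dist(x,\emptyset)=\infty$. The letters $c,C$ denote positive
absolute constants. We assume $N\ge\max\{d,8\}$ and fix a bound $\Delta\ge N$ on the norms of
the data, for instance a power of $N$. The symbols $\tO$ and $\tOm$ hide fixed powers of
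$\log(N\Delta)$.

\subsection{Networks and Robust Memorization}

\begin{definition}[ReLU network]\label{def:net}
A \emph{network} is a map $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1$, where
$A_l:\R^{d_{l-1}}\to\R^{d_l}$ is affine, $d_0=d$, and $\sigma$ takes the positive part of each
coordinate. It has $\sum_{l\le L}d_l(d_{l-1}+1)$ \emph{parameters} and $\sum_{l<L}d_l$
\emph{hidden neurons}. It is \emph{scalar} if $d_L=1$.
\end{definition}

\begin{definition}[Robust memorization; cf.\ \citealp{KMY25}]\label{def:mem}
A \emph{dataset} consists of at most $N$ points $x_i\in B(0,\Delta)\subset\R^d$ with labels
$y_i\in\{-1,1\}$, such that $\norm{x_i-x_j}\ge2$ whenever $y_i\ne y_j$. A scalar network $f$
memorizes it \emph{exactly} if $f=y_i$ on $B(x_i,\rho)$ for every $i$. It memorizes it
\emph{with error $\eta$} if $f\ne y_i$ on at most an $\eta$-fraction of the volume of
$B(x_i,\rho)$, for every $i$.

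We let $\Pex$ be the least $P$ such that every dataset is memorized exactly by some network
with at most $P$ parameters. We let $\Pap$ be the least $P$ such that this holds with error
$\eta$, for every $\eta>0$.
\end{definition}

The architecture may depend on the dataset. Larger label sets can be treated one binary digit
at a time, at a polylogarithmic cost.

\subsection{Geometric and Probabilistic Toolbox}

\begin{fact}[Gaussian waist; \citealp{Gromov03}; {\citealp[Theorem~1.1]{Klartag17}}]
\label{fact:waist}
Let $1\le w\le d$. Every continuous $g:\R^d\to\R^w$ has a fiber $F$ such that
$\gamma_d\{x:\dist(x,F)\le t\}\ge\gamma_w(B(0,t))$ for all $t>0$.
\end{fact}

\begin{fact}[Log-concave waist; {\citealp[Theorem~4.2]{Klartag17}}]\label{fact:peak}
Let $\mu$ be a probability measure on $\R^d$ with log-concave density $\varphi$, let
$1\le w\le d$, and let $I:[0,\infty)\to[0,1]$ be continuous. Suppose that for every
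$w$-dimensional affine subspace $E$ and every log-concave $\chi$ on $E$ with
$\int_E\varphi\chi=1$ there is $x_0\in E$ with $\int_{E\cap B(x_0,t)}\varphi\chi\ge I(t)$ for
all $t\ge0$. Then every continuous $g:\R^d\to\R^w$ has a fiber $F$ such that
$\mu\{x:\dist(x,F)\le t\}\ge I(t)$ for all $t>0$.
\end{fact}

\begin{fact}[Sign patterns; \citealp{Warren68,GJ95}]\label{fact:warren}
A list of $s\ge p$ real polynomials of degree at most $D$ in $p$ variables takes at most
$(8eDs/p)^p$ sign vectors in $\{-,0,+\}^s$.
\end{fact}

\begin{fact}[Random projection; \citealp{JL84}]\label{fact:jl}
There is an absolute constant $C_0$ such that, for any $N$ points in $\R^d$ and any integer $k$
with $C_0\log N\le k\le d$, some linear $\Pi:\R^d\to\R^k$ with $\norm\Pi\le2\sqrt{d/k}$
decreases none of their pairwise distances.
\end{fact}

\begin{lemma}[Gaussian points are separated]\label{lem:sep}
Let $k\ge32\log N$. With probability at least $3/4$, any given $N$ independent standard
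Gaussian vectors in $\R^k$ have norms at most $2\sqrt k$ and pairwise distances at least
$\sqrt k$.
\end{lemma}
\begin{proof}
The Chernoff bounds $\Prob[\chi_k^2\ge4k]\le e^{-0.8k}$ and
$\Prob[\chi_k^2\le k/2]\le e^{-0.096k}$ bound the failure probability by
$N\cdot N^{-25}+\frac12N^2\cdot N^{-3}\le\frac14$.
\end{proof}

\section{The Skeleton and a Law of Robustness for Bottlenecks}\label{sec:law}

This section treats a finite class of continuous encoders followed by an unrestricted
decoder. Networks with real weights are treated in Section~\ref{sec:relu}.

\subsection{The Model}

\begin{assumption}[Two classes from one distribution]\label{ass:model}
We have $N=2n$. The points $X_1,\dots,X_N$ are i.i.d.\ with law $\mu$ on $\R^d$. The first $n$
have label $+1$ and the others have label $-1$.
\end{assumption}

A map $g$ on $\R^d$ \emph{$r$-separates} the sample if $g(B(X_i,r))$ and $g(B(X_j,r))$ are
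disjoint whenever $i\le n<j$. This holds if and only if there is a function $h$, of any kind,
such that $h\circ g$ is correct on all the balls.

\subsection{A Master Theorem}

The deterministic part of the argument is the following observation.

\begin{lemma}[Fiber avoidance]\label{lem:avoid}
Let $g$ be continuous and $r$-separate the sample, and let $F$ be a fiber of $g$. Then
$\dist(X_i,F)>r$ for all $i\le n$, or $\dist(X_i,F)>r$ for all $i>n$.
\end{lemma}
\begin{proof}
Otherwise the closed set $F$ meets a ball of each class, and $g$ is constant on $F$.
\end{proof}

It therefore suffices to find one fiber of each encoder that typical points are close to.

\begin{theorem}[Master bound]\label{thm:master}
Let Assumption~\ref{ass:model} hold, let $\cG$ be a finite class of continuous maps on $\R^d$,
let $\delta\in(0,1)$, and put $Q\coloneqq\log|\cG|+\log(2/\delta)$. Let $\phi$ be nondecreasing
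and let $m,v,\lambda_0>0$. Suppose that each $g\in\cG$ has a nonempty fiber $F_g$ such that, for
$X\sim\mu$,
\begin{equation}\label{eq:cap}
 \E\exp\Big(\lambda\big[\phi(\dist(X,F_g))-m\big]\Big)\;\le\;e^{v\lambda^2}
 \qquad\text{for }0\le\lambda\le\lambda_0 .
\end{equation}
Then, with probability at least $1-\delta$, whenever some $g\in\cG$ $r$-separates the sample,
\[
 \phi(r)\;\le\;
 \begin{cases}
 m+2\sqrt{vQ/n}, & \text{if }Q\le v\lambda_0^2\,n,\\[2pt]
 m+v\lambda_0+Q/(\lambda_0n), & \text{for every }Q.
 \end{cases}
\]
\end{theorem}
\begin{proof}
Fix $\lambda\in(0,\lambda_0]$, a map $g$ and a class. By independence, \eqref{eq:cap} and
Markov's inequality, the average of $\phi(\dist(X_i,F_g))$ over that class exceeds
$m+v\lambda+Q/(\lambda n)$ with probability at most $e^{-Q}$. The union of these $2|\cG|$ events
has probability at most $\delta$. If $g$ $r$-separates the sample, one of its two averages is
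at least $\phi(r)$, by Lemma~\ref{lem:avoid}. Take $\lambda=\min\{\lambda_0,\sqrt{Q/(vn)}\}$,
which minimizes the bound over $(0,\lambda_0]$.
\end{proof}

\subsection{Gaussian and Log-Concave Covariates}

\begin{lemma}[Capped MGF at the waist]\label{lem:key}
Let $1\le w\le d$. Every continuous $g:\R^d\to\R^w$ has a fiber $F$ such that, for
$X\sim\gamma_d$,
\[
 \E\exp\big(\lambda[\dist(X,F)^2-w]\big)\;\le\;e^{2w\lambda^2}
 \qquad\text{for }0\le\lambda\le\tfrac14 .
\]
In particular, $\Prob[\dist(X,F)>r]\le\exp(3w/8-r^2/4)$ for every $r\ge0$.
\end{lemma}
\begin{proof}
For the fiber of Fact~\ref{fact:waist}, $\dist(X,F)^2$ is stochastically dominated by
$\chi^2_w$. The expectation is thus at most $e^{-\lambda w}(1-2\lambda)^{-w/2}$, and
$-\frac12\log(1-2\lambda)-\lambda\le\lambda^2/(1-2\lambda)\le2\lambda^2$. The tail bound is
Markov's inequality at $\lambda=\frac14$.
\end{proof}

Some cap is necessary: for a coordinate projection, the expectation is infinite at
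$\lambda=\frac12$ for every fiber.

\begin{theorem}[Law of robustness for bottlenecks]\label{thm:gauss}
Let Assumption~\ref{ass:model} hold with $\mu=\gamma_d$. Let $\cG$ be a finite class of
continuous maps $\R^d\to\R^w$ with $w\le d$, and let $Q$ be as in Theorem~\ref{thm:master}.
With probability at least $1-\delta$,
\[
 \text{some $g\in\cG$ $r$-separates the sample}
 \qquad\Longrightarrow\qquad
 r^2\;\le\;\frac32\,w+\frac{4Q}{n}\,.
\]
Under the capacity condition $Q\le nw/8$, the bound improves to $r^2\le w+\sqrt{8wQ/n}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:key}, Theorem~\ref{thm:master} applies with $\phi(t)=t^2$, $m=w$, $v=2w$ and
$\lambda_0=\frac14$.
\end{proof}

Under the capacity condition, then, a nonlinear encoder does no better in order than a
coordinate projection. The next statement makes this precise and shows that the term $Q/n$ is
also needed.

\begin{proposition}[Both terms are attained]\label{prop:sharp}
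Let Assumption~\ref{ass:model} hold with $\mu=\gamma_d$, let $32\log N\le k\le d$, and put
$r=\sqrt k/4$. There are a class with $w=k$ and $|\cG|=1$, and a class with $w=1$ and
$\log|\cG|\le4nk$, such that with probability at least $3/4$ each contains a map that
$r$-separates the sample.
\end{proposition}
\begin{proof}
Let $\pi$ be the projection onto the first $k$ coordinates, and work on the event of
Lemma~\ref{lem:sep} for the points $\pi X_i$. The first class is $\{\pi\}$. For the second, fix a
$(\sqrt k/8)$-net of $B(0,2\sqrt k)\subset\R^k$ with at most $33^k$ points. Take all maps
$x\mapsto\dist(\pi x,A)$, where $A$ is a nonempty set of at most $n$ net points. If $A$ consists
of net points nearest to $\pi X_1,\dots,\pi X_n$, this map is at most $3\sqrt k/8$ on the
positive balls and at least $5\sqrt k/8$ on the negative balls.
\end{proof}

For log-concave covariates we apply the master theorem to the distance itself.

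\begin{proposition}[Log-concave covariates]\label{prop:lc}
In the setting of Theorem~\ref{thm:gauss}, replace $\gamma_d$ by any isotropic log-concave
measure $\mu$, with $d\ge2$. With probability at least $1-\delta$, whenever some $g\in\cG$
$r$-separates the sample,
\[
 r\;\le\;C\sqrt{\log d}\,\big(w\log d+Q/n\big).
\]
\end{proposition}
\begin{proof}
By \citet[Theorem~1.2]{Klartag23} and \citet{GM83}, every $1$-Lipschitz $f$ satisfies
$\Prob[|f(X)-\E f(X)|\ge t]\le2e^{-t/\psi}$ with $\psi=C\sqrt{\log d}\ge1$.

Condition $\mu$ on $B(0,2\sqrt d)$, which has mass at least $3/4$. A $w$-dimensional affine
section of this ball is covered by $(1+4\sqrt d)^w\le(5\sqrt d)^w$ unit balls centered in the
section. Hence Fact~\ref{fact:peak} applies to the conditioned measure, with $I$ equal to $0$
on $[0,1]$, equal to $(5\sqrt d)^{-w}$ on $[2,\infty)$, and linear in between. So each $g$ has a
fiber $F$ with $\Prob[\dist(X,F)\le2]\ge\frac34(5\sqrt d)^{-w}$. Concentration then gives
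$\E\dist(X,F)\le m\coloneqq C\psi w\log d$.

The centered distance has $j$th absolute moment at most $2\psi^jj!$. For
$0\le\lambda\le1/(2\psi)$ its MGF is therefore at most
$1+2\sum_{j\ge2}(\lambda\psi)^j\le e^{4\psi^2\lambda^2}$. Apply the second branch of
Theorem~\ref{thm:master} with $\phi(t)=t$, $v=4\psi^2$ and $\lambda_0=1/(2\psi)$.
\end{proof}

\section{The Cost of Exact Robust Memorization}\label{sec:relu}

A parameter net does not reduce networks to a finite class here, because the decoder may
amplify an arbitrarily small change in the encoder. We count fibers through their traces on a
finite sample instead.

Let $\cF(P,u)$ be the family of all fibers of networks, of any output dimension, with at most
$P$ parameters and at most $u$ hidden neurons. Given $r\ge0$ and points $x_1,\dots,x_T$, the
\emph{trace} of $F$ is the set $\{i:\dist(x_i,F)>r\}$.

\begin{lemma}[Counting fibers]\label{lem:count}
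For any $r\ge0$ and any $T$ points of $\R^d$, the members of $\cF(P,u)$ have at most
\[
 \exp\Big(CP\big(u+d\log(2dP)+\log T\big)\Big)
\]
distinct traces.
\end{lemma}
\begin{proof}
The widths sum to at most $P$, so there are at most $2^P$ architectures. Fix one, with
parameter vector $\theta$. Absorbing $z$ into the last bias, we may assume that the fiber is the
zero set.

Declare each hidden neuron active or inactive, and replace its ReLU by the identity or by zero
accordingly. All pre-activations and outputs become affine in the input $y$, with coefficients
that are polynomials in $\theta$ of degree at most $P$. Require the active pre-activations to be
nonnegative, the inactive ones nonpositive, and the outputs zero. This defines a polyhedron
$\{y:Ay\le b\}$ with at most $2P$ inequalities. By induction over the layers, the fiber is the
union of these at most $2^u$ polyhedra.

Fix a polyhedron and a point $x$. For a set $I$ of at most $d$ rows, put
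\[
 D_I\coloneqq\det(A_IA_I^\top),\qquad
 v_I\coloneqq A_I^\top\operatorname{adj}(A_IA_I^\top)\,(A_Ix-b_I),
\]
with $D_\emptyset=1$ and $v_\emptyset=0$. If $D_I>0$, then $x-v_I/D_I$ is the projection of $x$
onto $\{y:A_Iy=b_I\}$. The point of a nonempty polyhedron nearest to $x$ has this form, with $I$
a maximal independent set of the constraints that are tight there. Hence the polyhedron meets
$B(x,r)$ if and only if, for some $I$,
\[
 D_I>0,\qquad A(D_Ix-v_I)\le D_Ib,\qquad \norm{v_I}^2\le r^2D_I^2 .
\]
These are at most $2P+2$ polynomial conditions on $\theta$, of degree at most $4dP$. The trace
is thus determined by the signs of at most $T\,2^u(2P+1)^d(2P+2)$ such polynomials, and
Fact~\ref{fact:warren} gives the claim.
\end{proof}

The leading term in the exponent is parameters times neurons. Before the first narrow layer,
the second factor is much smaller than the first.

\begin{theorem}[Lower bound for Gaussian data]\label{thm:lower}
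Let Assumption~\ref{ass:model} hold with $\mu=\gamma_d$, and let $64\le r^2\le d$. The
probability that some scalar network with at most $P$ parameters $r$-separates the sample is
at most
\[
 4\exp\Big(CP\Big(\frac{P}{r^2}+d\log(2dP)+\log N\Big)-\frac{Nr^2}{32}\Big).
\]
\end{theorem}
\begin{proof}
Call the event $\cE$. It is semialgebraic by the Tarski--Seidenberg theorem, hence Borel, and so
is the event $\cE'$ below.

\emph{Cutting the network.} Fix a sample in $\cE$ and a network $f$ that $r$-separates it. Let
$l\ge1$ be the first index with $d_l\le r^2/4$. It exists because $d_L=1$. Put
$g\coloneqq A_l\circ\sigma\circ\dots\circ\sigma\circ A_1$. Since $f$ is a function of $g$, the
map $g$ also $r$-separates the sample. Each of $d_0,\dots,d_{l-1}$ is at least $r^2/4$, so every
hidden neuron of $g$ has at least $r^2/4$ incoming weights. All fibers of $g$ therefore belong
to
\[
 \cF\coloneqq\cF(P,\,4P/r^2).
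\]

\emph{The waist fiber.} Let $F$ be the fiber of $g$ given by Lemma~\ref{lem:key}. Since
$d_l\le r^2/4$,
\begin{equation}\label{eq:far}
 \gamma_d\{x:\dist(x,F)>r\}\;\le\;\exp\Big(\frac{3r^2}{32}-\frac{r^2}{4}\Big)
 \;\le\;q\coloneqq e^{-r^2/8}.
\end{equation}
By Lemma~\ref{lem:avoid}, all $n$ points of one class lie in this set.

\emph{The ghost sample.} Put $T\coloneqq\lfloor n/q\rfloor\ge4n$ and draw further independent
Gaussian points $X_{2n+1},\dots,X_T$. Let $\cE'$ be the event that some member of $\cF$ has a
trace on $X_1,\dots,X_T$ that has at most $4n$ elements and contains $\{1,\dots,n\}$ or
$\{n+1,\dots,2n\}$. For a fixed sample in $\cE$, the expected number of new points in the trace
of $F$ is at most $n$, by \eqref{eq:far}. With probability at least $\frac12$ there are at most
$2n$ of them, and then $\cE'$ occurs. Fubini's theorem gives $\Prob[\cE]\le2\,\Prob[\cE']$.

\emph{Accounting.} The law of $X_1,\dots,X_T$ is unchanged by a uniformly random permutation
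of the indices. Condition on the points and fix a trace with at most $4n$ elements. The
permutation fills $n$ prescribed positions from this trace with probability at most
$(4n/T)^n\le(8q)^n\le e^{-nr^2/16}$, where the last step uses $r^2\ge64$. We sum over the two
classes and over all traces, using Lemma~\ref{lem:count} and $\log T\le\log N+d$. This bounds
$\Prob[\cE']$ by half the stated quantity.
\end{proof}

\begin{corollary}[Worst-case lower bound]\label{cor:lower}
Let $N\ge d^2$ and $\rho\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge32\log N$ and $\rho^2d\ge256$, then
$\displaystyle\Pex\ge c\,\rho^2d\,\min\Big\{\sqrt N,\frac{N}{d\log N}\Big\}$.
\item In all cases, $\Pap\ge c\sqrt N/\log N$ and $\Pex\ge c\,\kappa\sqrt N/\log^2N$.
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(i)} Draw $2\lfloor N/2\rfloor$ Gaussian points and multiply them by $2/\sqrt d$. By
Lemma~\ref{lem:sep} the result is a dataset with probability at least $3/4$. On that event, after
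rescaling its first layer, a network with at most $P=\Pex$ parameters $r$-separates the
original sample, where $r=\rho\sqrt d/2$. Note that $64\le r^2\le d$. We may assume $P\le N^2$,
since otherwise the claim holds. Theorem~\ref{thm:lower} then forces
\[
 Nr^2\;\le\;C\Big(\frac{P^2}{r^2}+Pd\log N\Big),
\]
and (i) follows.

\emph{(ii)} The first bound is the usual shattering argument. Place $N$ points on a line at
spacing $2$, inside $B(0,N)$. For each labeling choose a network with at most $P=\Pap$ parameters
and error less than $1/(N2^N)$. If one point is drawn uniformly from each ball, then with
positive probability all these networks are correct at all the drawn points. Their fibers over
$1$ then have $2^N$ traces at $r=0$. Lemma~\ref{lem:count} gives
$N\le CP(P+d\log(2dP)+\log N)$, and so $P\ge c\sqrt N/\log N$ because $d\le\sqrt N$.

The second bound follows from (i) when (i) applies. Otherwise $\kappa\le C\log N$, and it
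follows from $\Pex\ge\Pap$.
\end{proof}

We turn to the constructions. The first shows that the exponent of $N$ in
Corollary~\ref{cor:lower} is correct for small $\rho$.

\begin{theorem}[Exact construction]\label{thm:upper}
Let $\rho\in(0,1)$ satisfy $N^{1-\rho}\ge2^{12}$, and put $\alpha\coloneqq\rho/(2-\rho)$. Then
\[
 \Pex\;=\;\tO\Big(\kappa d+(\kappa N)^{\alpha/2}\big(\kappa^3+\kappa^{3/2}\sqrt N\big)\Big).
\]
\end{theorem}

For comparison we also need an upper bound on $\Pap$. It comes from the same classifier,
evaluated mostly in narrow layers.

\begin{lemma}[Narrow evaluation]\label{lem:approx}
If $\rho\le1/\log N$, then $\Pap=\tO(\kappa d+\sqrt{\kappa N})$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:constr}. Together with the lower bound they
determine when exactness has a price.

\begin{corollary}[The price of exactness]\label{cor:price}
Let $N\ge\max\{d^3,2^{14}\}$ and $\rho\le1/\log N$. Then
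\[
 \tOm\big(\kappa\sqrt N\big)\le\Pex\le\tO\big(\kappa^{3/2}\sqrt N\big)
 \qquad\text{and}\qquad
 \tOm\big(\kappa^{1/2}\big)\le\frac{\Pex}{\Pap}\le\tO\big(\kappa^{3/2}\big).
\]
In particular, each of the ratios $\Pex/\Pap$ and $\Pex/\sqrt N$ is at most polylogarithmic if
and only if $\rho=\tO(d^{-1/2})$.
\end{corollary}
\begin{proof}
Here $N^{1-\rho}\ge N/e\ge2^{12}$ and $(\kappa N)^{\alpha/2}=O(1)$. Since
$\kappa\le2d\le2N^{1/3}$, we have $\kappa d=O(\sqrt{\kappa N})$ and
$\kappa^3=O(\kappa^{3/2}\sqrt N)$. Combine Corollary~\ref{cor:lower}(ii),
Theorem~\ref{thm:upper} and Lemma~\ref{lem:approx}.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

A narrow layer always has a fiber that passes close to most data points, unless the preceding
layers are complex enough to steer it away from them. The resulting misclassified set can have
arbitrarily small volume. This is why narrow layers are useful for approximate robustness, and
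why they cannot be used in the same way once every point of every ball must be classified
correctly. Three questions remain.

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{The exponent of $\kappa$.} Corollary~\ref{cor:price} leaves a factor $\sqrt\kappa$.
Lemma~\ref{lem:count} allows each parameter one bit for every neuron before the bottleneck,
whereas the construction stores about one bit for every layer. Which of the two reflects the
true order of $\Pex$?

\item \emph{Fixed radius.} For fixed $\rho$ the exponent of $N$ lies between $1/2$ and
$1/(2-\rho)$. Is $\Pex\le\operatorname{poly}(d)\,N^{1/2+o(1)}$ for every $\rho<1$?

\item \emph{Other ways of counting.} Wide layers are cheap if only nonzero weights are
charged, and skip connections can bypass a narrow layer. Does exactness still have a
polynomial price in these models?
\end{enumerate}

\appendix

\section{Network and Hashing Toolbox}\label{app:tools}

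Running networks side by side adds their widths, and composing them adds their depths. A real
number is carried through a layer by two neurons, since $x=x_+-(-x)_+$. A scalar network of
width $W$ and depth $L$ on $\R^d$ has $O(dW+LW^2)$ parameters. A Boolean circuit of size $t$ is
computed on binary inputs by a network of width and depth $O(t)$, since
$\mathrm{NAND}(a,b)=1-(a+b-1)_+$.

\begin{lemma}[Digits and tables]\label{lem:gadgets}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $b\ge1$ be an integer and $0<\zeta\le\frac12$. A network of width $O(1)$ and depth
$O(b)$ produces the binary digits of $\lfloor y\rfloor$, one after another, for every
$y\in[0,2^b)$ whose fractional part is at most $1-\zeta$.
\item Let $\theta_1,\dots,\theta_M\ge0$ and let $u\ge1$ be an integer. Up to powers of
$\log(2Mu)$, a network of width $u$ and depth $1+M/u^2$ maps the binary expansion of $a$ to
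$\theta_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(a)} Either $y\ge2^{b-1}$ or $y\le2^{b-1}-\zeta$. The leading digit is therefore
$z_+-(z-1)_+$, where $z=1+(y-2^{b-1})/\zeta$. Subtract $2^{b-1}$ times this digit and repeat.

\emph{(b)} Arrange the table in $\lceil M/u^2\rceil$ matrices of size $u\times u$, padded with
zeros, and visit them in turn. At a matrix $\Theta$, compute vectors $e,e'\in\{0,1\}^u$ marking
the row and the column in which entry $a$ is stored. Both are zero if it is stored in another
matrix. Each of these bits is given by a circuit of polylogarithmic size. Then add
\[
 \sum_{j=1}^u\Big((\Theta^\top e)_j-(1-e'_j)\max_i\theta_i\Big)_+
\]
to a running total. This sum equals $\theta_a$ at the matrix that stores entry $a$, and $0$ at
all others.
\end{proof}

\begin{lemma}[Stable hashing]\label{lem:hash}
Let $k\ge1$ and $M\ge2$ be integers, let $D\ge1$ and $\varrho,\beta\in(0,1)$, and put
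\[
 p\coloneqq M^{-\varrho/(2-\varrho)},\quad t\coloneqq\lceil100\log^2M\rceil,\quad
 \Lambda\coloneqq\sqrt{2ktM},\quad\zeta\coloneqq\frac{\beta}{4t},\quad
 \xi\coloneqq\frac\zeta\Lambda .
\]
There is a random map $h(x)=H(\lfloor\Gamma x+s\rfloor)$ from $B(0,D)\subset\R^k$ to
$\{1,\dots,M\}$ with the following properties. The matrix $\Gamma\in\R^{t\times k}$ has rows of
norm at most $\Lambda$, the shift $s$ lies in $[0,1)^t$, and $H$ has a Boolean circuit of size
polynomial in $\log(2kDM)$. Moreover, for all $x,x'\in B(0,D)$:
\begin{enumerate}[label=(\alph*)]
\item if $\norm{x-x'}\le\varrho$, then $\Prob[h(x)=h(x')]\ge0.9\,p$;
\item if $\norm{x-x'}\ge2-\varrho$, then $\Prob[h(x)=h(x')]\le3/M$;
\item with probability at least $1-\beta$, the map $h$ is \emph{stable at $x$}, meaning that on
$B(x,\xi)$ all coordinates of $\Gamma\cdot+s$ stay at distance at least $\zeta$ from the
integers. In that case $h$ is constant on $B(x,\xi)\cap B(0,D)$.
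\end{enumerate}
\end{lemma}
\begin{proof}
Put $a\coloneqq(\log M)/t$, so that $ta^2\le\frac1{100}$, and
$\omega\coloneqq a\sqrt{\pi/2}/(2-\varrho)\le1$. Draw $\Gamma$ with independent $N(0,\omega^2)$
entries, and reset it to $0$ if some row has norm above $\Lambda$. By Markov's inequality a reset
has probability at most $1/(2M)$. Let $s$ be independent and uniform on $[0,1)^t$. The possible
values of $\lfloor\Gamma x+s\rfloor$ are encoded by integers with $O(t\log(2\Lambda D))$ bits.
Draw $H$ independently from the modular universal family of \citet{CW79}. Distinct inputs then
collide with probability at most $1/M$, and $H$ has a circuit of the stated size.

Before the reset, two points at distance $\ell$ have equal integer parts in each coordinate
independently, with probability $\nu(\ell)=\E(1-\ell\omega|Z|)_+$, where $Z$ is standard normal.
This function is nonincreasing, and
\[
 \nu(\varrho)\ge1-\frac{\varrho\,a}{2-\varrho},\qquad
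 \nu(2-\varrho)\le\E e^{-(2-\varrho)\omega|Z|}\le1-a+\frac{\pi a^2}4\le e^{-a+a^2}.
\]
Since $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$, we get $\nu(\varrho)^t\ge e^{-0.01}p$. A reset only
creates collisions, so (a) holds. The probability in (b) is at most
$e^{0.01}/M+1/(2M)+1/M\le3/M$.

For (c), the fractional parts of $\Gamma x+s$ are uniform. All of them are at distance at least
$2\zeta$ from the integers, except with probability $4\zeta t=\beta$. Moving $x$ by $\xi$ changes
each coordinate by at most $\zeta$.
\end{proof}

\section{The Constructions}\label{app:constr}

This appendix proves Theorem~\ref{thm:upper} and Lemma~\ref{lem:approx}. Fix a dataset in
which both labels occur; otherwise a constant network suffices.

\paragraph{Reducing the dimension.} Put $\varrho\coloneqq\max\{\rho,1/\log N\}$ and
$k\coloneqq\min\{d,\lceil C_0\log N+4\rho^2d\log^2N\rceil\}=\tO(\kappa)$. Let $\Pi$ be the
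identity if $k=d$, and the map of Fact~\ref{fact:jl} otherwise. In both cases $\Pi$ sends
$B(x_i,\rho)$ into $B(\Pi x_i,\varrho)$ and keeps opposite labels at distance at least $2$. The
first layer of our networks computes $\Pi x$, with $\tO(\kappa d)$ parameters. From now on we
write $x_i$ for $\Pi x_i$. All the balls $B(x_i,\varrho)$ lie in $B(0,D)$, where
$D\coloneqq2\sqrt d\,\Delta+1$.

\paragraph{The classifier.} Choose $M$ such that $pM\ge32$, with $p$ as in
Lemma~\ref{lem:hash}. Split the positive points into nonempty groups $S_1,\dots,S_G$ of size at
most $pM/32$, with
\begin{equation}\label{eq:G}
 G\;\le\;1+\frac{64N}{pM}\,.
\end{equation}
For independent hashes $h_1,\dots,h_R$ from Lemma~\ref{lem:hash}, define
\[
 Z_j(x)\coloneqq\#\{l\le R:h_l(x)\in h_l(S_j)\},\qquad
 \Phi(x)\coloneqq
 \begin{cases}+1,&\text{if }\max_jZ_j(x)\ge pR/4,\\-1,&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Local correctness]\label{lem:local}
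Let $\beta\le p/200$ and $x\in B(x_i,\varrho)$. With probability at least $1-Ne^{-pR/16}$, we
have $\Phi=y_i$ on $B(x,\xi)\cap B(0,D)$.
\end{lemma}
\begin{proof}
Suppose $x_i\in S_j$. Let $V$ count the hashes that are stable at $x$ and satisfy
$h_l(x)=h_l(x_i)$. Each does so with probability at least $0.9p-\beta\ge p/2$, and $Z_j\ge V$ on
$B(x,\xi)\cap B(0,D)$. Moreover
\[
 \Prob[V<pR/4]\;\le\;e^{pR/4}\,\E e^{-V}\;\le\;
 \exp\Big(pR\Big[\frac14-\frac{1-e^{-1}}2\Big]\Big)\;\le\;e^{-pR/16}.
\]
Suppose instead that $y_i=-1$. Every positive point is then at distance at least $2-\varrho$ from
$x$. Let $V_j$ count the hashes that are unstable at $x$ or satisfy $h_l(x)\in h_l(S_j)$. Each
does so with probability at most $p/200+3p/32\le p/10$, and $Z_j\le V_j$ on
$B(x,\xi)\cap B(0,D)$. Moreover
\[
 \Prob[V_j\ge pR/4]\;\le\;e^{-pR/4}\,\E e^{V_j}\;\le\;
 \exp\Big(pR\Big[\frac{e-1}{10}-\frac14\Big]\Big)\;\le\;e^{-pR/16}.
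\]
Sum over the $G\le N$ groups.
\end{proof}

Fix a $\xi$-net inside each ball $B(x_i,\varrho)$, with at most $(3/\xi)^k$ points. There are at
most $e^{Q_0}$ net points in total, where $Q_0\coloneqq\log N+k\log(3/\xi)$. For the choices of
$M$ and $\beta$ below, $Q_0=\tO(\kappa)$.

\paragraph{Packing the scores.} Let $b\coloneqq\lceil\log_2(R+1)\rceil$ and
\[
 \theta_{l,a}\coloneqq\sum_{j=1}^G2^{b(j-1)}\,\mathbf 1\{a\in h_l(S_j)\},
 \qquad
 Y(x)\coloneqq\sum_{l=1}^R\theta_{l,h_l(x)}=\sum_{j=1}^G2^{b(j-1)}Z_j(x).
\]
Since $Z_j\le R<2^b$, the scores are the digits of $Y(x)$ in base $2^b$. Using
Lemma~\ref{lem:gadgets}(a), a network reads them in turn, compares each with
$\lceil pR/4\rceil$, and records whether one of them reached it. This \emph{scan} turns $Y(x)$
into $\Phi(x)$ with width $\tO(1)$ and depth $\tO(G)$.

Each value $h_l(x)$ is obtained from $\Gamma_lx+s_l$ with width and depth $\tO(1)$. We add an
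integer to make the coordinates nonnegative, apply Lemma~\ref{lem:gadgets}(a), and evaluate the
circuit for $H$. This is the only step that can fail, and it is exact if all fractional parts
are at most $1-\zeta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Parameters.} Take $M\coloneqq\lceil\sqrt{\kappa N}\rceil$. Then
$pM\ge M^{1-\varrho}\ge(N^{1-\rho}/e)^{1/2}\ge32$. Since $d\le N$, we also have
$1/p\le M^{\alpha+1/\log N}=O((\kappa N)^{\alpha/2})$. Put
$R\coloneqq\lceil16\log(8N)/p\rceil$ and $\beta\coloneqq1/(8R)\le p/200$.

\emph{Voting.} Take $K\coloneqq\lceil8Q_0\rceil+1=\tO(\kappa)$ independent copies of the
classifier. Call a copy \emph{good} at a net point $x$ if all its hashes are stable at $x$ and the
conclusion of Lemma~\ref{lem:local} holds. This has probability at least $3/4$. By Hoeffding's
inequality, at most half of the copies are good at $x$ with probability at most
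$e^{-K/8}<e^{-Q_0}$. Fix a realization in which more than half are good at every net point.

\emph{The network.} It carries $\Pi x$ and one running total for each copy, and it works in $R$
rounds. In round $l$ it first computes the $l$th hash of all copies side by side. It then treats
the copies one after another, adding the table entry $\theta_{l,h_l(x)}$ of each copy to the total
of that copy. For this it uses Lemma~\ref{lem:gadgets}(b) with $u=\lceil\kappa\rceil$. After the
last round it scans the $K$ totals side by side and clips each result to $[-1,1]$. The output is
the sum of these votes, clipped to $[-1,1]$.

\emph{Correctness.} Every point of $B(x_i,\varrho)$ is within $\xi$ of a net point of that ball.
A copy that is good there is evaluated exactly and votes $y_i$. An inexact value in another copy
affects only the vote of that copy, which lies in $[-1,1]$. Hence $y_i$ times the sum of the
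votes is at least $1$, and the output is $y_i$.

\emph{Size.} The width is $\tO(\kappa)$. A round has depth
$\tO(K(1+M/\kappa^2))=\tO(\kappa+M/\kappa)$. By \eqref{eq:G}, the total depth is
\[
 \tO\Big(\frac1p\Big(\kappa+\frac M\kappa+\frac NM\Big)\Big)
 =\tO\Big((\kappa N)^{\alpha/2}\big(\kappa+\sqrt{N/\kappa}\,\big)\Big).
\]
Multiply by the squared width and add the first layer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Now $\varrho=1/\log N\le\frac12$. Take $M\coloneqq2^8\lceil\sqrt{N/\kappa}\,\rceil$, so that
$pM\ge M^{2/3}\ge32$ and $1/p=O(1)$. Put $\beta\coloneqq p/200$ and
$R\coloneqq\lceil16(Q_0+\log N+1)/p\rceil=\tO(\kappa)$. By Lemma~\ref{lem:local} and a union
bound over the nets, some realization of $\Phi$ is correct on all the balls. Fix it.

The network computes the $R$ hashes side by side, using any $\zeta'\in(0,\frac12]$ in
Lemma~\ref{lem:gadgets}(a), and concatenates their binary expansions into a single integer. Up
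to this point it has $\tO(\kappa d+\kappa^2)=\tO(\kappa d)$ parameters. All later layers have
width $\tO(1)$. They read the hashes off that integer one at a time, accumulate $Y(x)$ using
Lemma~\ref{lem:gadgets}(b) with $u=1$, and perform the scan. This takes
$\tO(RM+G)=\tO(\kappa+\sqrt{\kappa N})$ parameters.

On the balls, the output is correct whenever all $Rt$ fractional parts are at most $1-\zeta'$.
As $\zeta'\downarrow0$, the set of inputs violating this condition decreases to the empty set,
while the architecture stays the same. The error is therefore below any given $\eta>0$ once
$\zeta'$ is small enough.
\end{proof}

\end{document}
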